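# Guaranteed bi-sparse blind deconvolution and demixing at additive sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse filter $h\in\mathbb R^\mu$ and a $\sigma$-sparse signal $b\in\mathbb R^n$, both with unknown support, from one convolution $h*(Qb)$. For $Q=UA$, with $U$ Gaussian and $A$ a restricted isometry, Flinth, Roth, Groß, Eisert and Wunder proved a restricted isometry property and efficient recovery for $\mu$ of order $s^2\sigma$, up to logarithms. This was later lowered to $s\sigma$, which is the limit of hierarchically sparse recovery. In the same model we replace the product by a sum. If the spectrum of $h$ has peak-to-average power ratio at most $\kappa$, we obtain a restricted isometry on the tensors relevant for deconvolution once $\mu\gtrsim s\log s\log\log s+\kappa\sigma\log(en/\sigma)$. When $A$ has the optimal number of rows, a polynomial-time algorithm achieves stable recovery under the same condition. One can always take $\kappa=s$, and $\kappa\lesssim\log\mu$ for typical filters. Lower bounds show that the condition is in general optimal up to the factor $\log\log s$.

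## I. Introduction

In *blind deconvolution* one is given the circular convolution
$$[h*x]_i=\sum_{k\in[\mu]}h_kx_{i-k},\qquad [\mu]=\mathbb Z/\mu\mathbb Z,$$
of two unknown vectors and is asked for both factors. In wireless communication, $x$ is the transmitted sequence and $h$ lists the gains of the propagation paths by delay. We treat the *bi-sparse* problem: $h$ is $s$-sparse, and $x=Qb$ for a known encoder $Q\in\mathbb R^{\mu,n}$ and a $\sigma$-sparse signal $b$. Because of the scaling ambiguity, the object to recover is $h\otimes b$.

**Hierarchical sparsity.** Let $\mathcal C$ be the linear map with $\mathcal C(h\otimes b)=h*(Qb)$. The tensor $h\otimes b$ is $(s,\sigma)$-sparse: it has at most $s$ non-zero blocks, each $\sigma$-sparse. The main theorem of Flinth, Roth, Groß, Eisert and Wunder [1] concerns $Q=UA$, with a Gaussian $U\in\mathbb R^{\mu,m}$ and a codebook $A\in\mathbb R^{m,n}$. It says that $\mathcal C$ is a near-isometry on such tensors (the HiRIP) if
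$$\mu\gtrsim s^2\log\mu+s^2\sigma\log n.$$
Recovery by the HiHTP algorithm follows. The best published condition we know, due to Flinth, Roth and Wunder [2], is
$$\mu\gtrsim s\log^2(s)\log(\mu)\log(\mu m)+s\sigma\log n.$$
Only logarithms can still be gained this way, because the $(s,\sigma)$-sparse tensors contain subspaces of dimension $s\sigma$. Both papers point out the distance to the parameter count $s+\sigma$.

**Spectral flatness.** We close this distance as far as the problem permits. Write $\hat h(\omega)=\sum_kh_ke^{-2\pi ik\omega/\mu}$ and, following [3], call $h$ *$\kappa$-flat* if
$$\|\hat h\|_\infty^2\le\kappa\|h\|^2.$$
Every $s$-sparse filter is $s$-flat. A filter with Gaussian gains on any support is $O(\log\mu)$-flat with high probability. For codebooks with $m\lesssim\sigma\log(en/\sigma)$ rows, we prove stable polynomial-time recovery from
$$\mu\gtrsim s\log s\log\log s+\kappa\,\sigma\log(en/\sigma) \tag{1}$$
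samples. For $s=\sigma$, $n$ polynomial in $s$ and a typical filter, this is $s\log^2s$, against more than $s^3$ in [1] and more than $s^2$ in [2].

**Previous work.** Additive sample complexity is known when $h$ and $x$ lie in known subspaces [3], [4]. Ahmed and Demanet [5] allow an unknown support of $h$, but need polylogarithmically many convolutions with independently encoded inputs. Lee, Li, Junge and Bresler [6] treat two sparse factors at a near-additive rate. They assume Gaussian dictionaries for both factors, and their algorithm needs a dominant entry in each factor and a projection that is only implemented heuristically. We know of no earlier efficient guarantee at an additive rate in the model of [1].

Several of our tools are borrowed. The approximation scheme in Lemma II.3 is the entropic descent of Burstein, Iosevich and Krause [7], who improved the Haviv–Regev bound [8] with it. We adapt it to clipped spectra and unbounded multipliers. Isometries anchored at one fixed signal appear in [4]. Bahmani and Romberg [9] used an inner compressing matrix to decouple sparsity from low rank. Our initialization combines the spectral method for phase retrieval [10], the semidefinite relaxation of sparse PCA [11], and filtering from robust statistics [12], [13]. Robust PCA is used to initialize phase retrieval in [14].

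**Outline.** Sec. II states and proves the isometry and recovery theorems. Sec. III extends them to demixing, and Sec. IV proves lower bounds.

## II. Main Result

We observe $y=h*(Qb)+z$, where $z$ is arbitrary noise. Throughout, $1\le\kappa\le s\le\mu$, and $\mathcal H_{s,\kappa}$ is the set of non-zero $s$-sparse $\kappa$-flat filters. The letters $c,C$ denote positive universal constants. In a hypothesis, $\gtrsim$ hides a sufficiently large one.

**Random model for $Q$.** As in [1], $Q=UA$, where $U\in\mathbb R^{\mu,m}$ has independent $\mathcal N(0,\mu^{-1})$ entries and $A\in\mathbb R^{m,n}$ is fixed, with restricted isometry constants $\delta_k(A)$. Put
$$\Lambda=s\log(e\mu)\log(e\mu/s),\qquad d_i=\min\{m,\ \sigma^i\log(en/\sigma)\}\quad(i=1,2).$$
For $s\ge16$, the condition $\mu\gtrsim\Lambda$ is equivalent to $\mu\gtrsim s\log s\log\log s$.

The first theorem is the counterpart of the main theorem of [1]. It covers the differences between a ground truth and its flat bi-sparse competitors.

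**Theorem II.1.** *Let $\delta_0,\epsilon\in(0,1)$ and $\delta_{2\sigma}(A)<1$, and fix a $\sigma$-sparse $b_0\neq0$. Assume*
$$\mu\gtrsim\delta_0^{-4}\big(\Lambda+\kappa d_1+\kappa\log\epsilon^{-1}\big).$$
*With probability at least $1-\epsilon-e^{-c\delta_0^2\mu/s}$,*
$$\big|\|\mathcal C(w)\|^2-\|w\|^2\big|\le\big((1+\delta_{2\sigma}(A))\delta_0+\delta_{2\sigma}(A)\big)\|w\|^2$$
*for all $w=f\otimes b_0+h\otimes b$ with $f$ $s$-sparse, $h\in\mathcal H_{s,\kappa}$ and $b$ $\sigma$-sparse. If $\kappa=s$, this holds for all $b_0$ simultaneously.*

**The algorithm.** For a function $F$ of the frequency $\omega\in[\mu]$, let $\operatorname{av}[F]=\mu^{-1}\sum_\omega F(\omega)$ and $\|F\|=\operatorname{av}[|F|^2]^{1/2}$, so that $\|\hat f\|=\|f\|$. We write $F^\vee$ for the inverse Fourier transform, $[F]_R$ for the pointwise projection onto the disc of radius $R$, and $\mathcal P_k$ for best $k$-sparse approximation.

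For $x\in\mathbb R^m$ put $g_x=\widehat{Ux}$, and define $u_\omega\in\mathbb C^m$ by $g_x(\omega)=u_\omega^Tx$. The algorithm uses $\tau=1/100$ and universal constants $K,k_0,L,\eta$ fixed in the proof. Set $R=K\sqrt\kappa$ and, for $X\in\mathbb R^{m,m}$,
$$\Gamma_X(\omega)=\operatorname{Re}(u_\omega^*Xu_\omega)-\operatorname{tr}X,\qquad\Theta_X=(\Gamma_X-L)_+.$$
Further let
$$\mathcal X=\Big\{X=ABA^T:\ X\succeq0,\ \operatorname{tr}X=1,\ \textstyle\sum_{i,j}|B_{ij}|\le2\sigma\Big\}.$$
The routine $\operatorname{Dec}(p,a)$ repeats $a\leftarrow\mathcal P_\sigma(a+A^T(p-Aa))$ exactly $k_0$ times and returns $a/\|Aa\|$. A final value $a=0$ is first replaced by a coordinate vector.

> **Algorithm 1**
>
> 1. Rescale $y$ to unit norm and set $q=|\hat y|^2$.
> 2. Find $X\in\mathcal X$ maximizing $\operatorname{av}[q\Gamma_X]$ up to an additive error $\eta$.
> 3. If $\operatorname{av}[q\Theta_X]>2\eta$, replace $q$ by $q\,\big(1-\Theta_X/\max_{\{q>0\}}\Theta_X\big)$ and return to line 2.
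> 4. Let $p$ be a top unit eigenvector of $X$. Set $b^{(0)}=\operatorname{Dec}(p,0)$ and $h^{(0)}=0$.
> 5. For $t=1,2,\dots$, put $G=g_{Ab^{(t-1)}}$ and $f=h^{(t-1)}$.
>    - (a) Repeat $k_0$ times: let $F=\hat y/G$ where $|G|\ge\tau$ and $F=[\hat f]_R$ elsewhere, and set $f\leftarrow\mathcal P_s(F^\vee)$.
>    - (b) Set $h^{(t)}=f$, $H=[\hat f]_R$ and $p=Ab^{(t-1)}+U^T\big(\overline H(\hat y-HG)\big)^\vee$. Set $b^{(t)}=\operatorname{Dec}(p,b^{(t-1)})$.
> 6. The $t$-th output $w^{(t)}$ is $h^{(t)}\otimes b^{(t)}$ times the original norm of $y$.

Lines 2–3 solve at most $\mu+1$ semidefinite programs. If $d_2=m$, one may take for $\mathcal X$ all positive semidefinite matrices of trace one, and line 2 becomes an eigenvector computation. Each round of line 5 costs a constant number of FFTs, thresholdings, and products with $U$, $A$ and their transposes.

Even a receiver who knows $b$ needs $Qb$ to be a usable pilot sequence. Call a $\sigma$-sparse $b\ne0$ *admissible* if, with $v=Ab/\|Ab\|$, all $2s$-sparse $f$ satisfy
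$$\|\hat fg_v\|\le2\|f\|,\qquad\big\|\hat f\,1_{\{|g_v|<2\tau\}}\big\|\le\tfrac14\|f\|. \tag{2}$$

**Theorem II.2.** *Let $\delta_{3\sigma}(A)\le1/2$, $\epsilon\in(0,1)$ and*
$$\mu\gtrsim\Lambda+\kappa d_2+\kappa\log\epsilon^{-1}. \tag{3}$$

*(i) With probability at least $1-\epsilon$, for all $h\in\mathcal H_{s,\kappa}$, all admissible $b$, all $z$ with $\|z\|\le c\|h\|\|b\|$ and all $t\ge1$,*
$$\|w^{(t)}-h\otimes b\|\le C\big(2^{-t}\|h\|\|b\|+\|z\|\big).$$

*(ii) Each fixed $\sigma$-sparse $b\neq0$ is admissible with probability at least $1-e^{-c\mu/s}\ge1-1/\mu$. If in addition $\mu\gtrsim sd_1$, all of them are admissible simultaneously with this probability.*

**Discussion.** Codebooks with $\delta_{3\sigma}(A)\le1/2$ and $m\le C\sigma\log(en/\sigma)$ exist [15, Ch. 9], and their use is suggested in [1]. For them, (3) becomes (1).

With such a codebook and $\kappa=s$, we recover all bi-sparse pairs uniformly from $\mu\gtrsim\Lambda+s\sigma\log(en/\sigma)$. No flatness is assumed there, and the condition is weaker than those of [1] and [2].

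The polynomial gain occurs for $\kappa\ll s$. Suppose $h$ has i.i.d. Gaussian entries on a fixed support, as in the experiments of [1]. By concentration on the sphere, the real or imaginary part of $\hat h(\omega)/\|h\|$ exceeds $\lambda$ in modulus with probability at most $2e^{-\lambda^2/2}$ each. Hence $h$ is $4\log(4\mu^2)$-flat with probability at least $1-1/\mu$, and it suffices that
$$\mu\gtrsim\big(s\log(e\mu/s)+\sigma\log(en/\sigma)\big)\log(e\mu).$$

For an uncompressed codebook such as $A=\operatorname{id}$, Theorem II.1 and the convergence of line 5 still hold at the rate (1). Only the initialization needs $\kappa\sigma^2\log(en/\sigma)$ samples. This improves on [2] when $\kappa\sigma\ll s$, while [2] can be better when $\kappa\sigma>s$. Theorem II.1 does not assert the full HiRIP, which is false for $\mu<s\sigma$, and its dependence on $\delta_0$ is not optimized.

**Proof: preliminaries.** We have $u_{-\omega}=\overline{u_\omega}$, and the vectors belonging to different pairs $\{\omega,-\omega\}$ are independent. They are standard complex Gaussian if $2\omega\ne0$ and standard real Gaussian otherwise. In both cases $\mathbb E\,g_x\overline{g_{x'}}=\langle x,x'\rangle$.

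Let $\mathcal L=\mathbb R^m$ if $d_1=m$. Otherwise let $\mathcal L$ be the image under $A$ of the $2\sigma$-sparse vectors. Then $\mathcal L$ is a union of at most $e^{Cd_1}$ subspaces of dimension at most $2d_1$. Let $\mathcal V_\rho$ be a union of $\rho$-nets of their unit spheres, with $\log|\mathcal V_\rho|\le Cd_1\log(e/\rho)$. Every unit vector of $\mathcal L$ lies in $2\operatorname{conv}\mathcal V_{1/2}$.

For $R\ge3$ define
$$\mathcal F_R=\{[\hat f]_R:\ f\in\mathbb R^\mu\ \text{is }2s\text{-sparse},\ \|f\|\le3\}.$$
If $R\ge3\sqrt{2s}$, no clipping takes place.

**A multiplier inequality.** In the next lemma the confidence level is multiplied by $R^2$ rather than by $s$. A union bound over signals will therefore cost $\kappa d_1$ rather than $sd_1$.

**Lemma II.3.** *Let each $\xi(\omega)$ be a complex-valued function of $u_\omega$ with subexponential norm $\|\xi(\omega)\|_{\psi_1}\le1$. Let $\delta,\epsilon\in(0,1)$ and $\mu\gtrsim\delta^{-4}\Lambda+\delta^{-2}R^2\log(e/\epsilon)$. With probability at least $1-\epsilon$,*
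$$\big|\operatorname{av}[F\overline{F'}(\xi-\mathbb E\xi)]\big|\le\delta\qquad\text{for all }F,F'\in\mathcal F_R.$$

*Proof.* After rescaling by $3$, we may take $F=[\hat f]_R$ and $F'=[\hat f']_R$ with $\|f\|,\|f'\|\le1$ and $R\ge1$. Put $k=2s\le\mu$ and $J=\lceil\log_2R\rceil$, and let $\alpha\in(0,1/2]$.

*Step 1: short descriptions, following [7].* On the $2\mu$ signed coordinate vectors, define the probability measure
$$\pi(\pm\mathbf e_i)=\frac{(f_i)_\pm}{\sqrt k}+\frac{1-\|f\|_1/\sqrt k}{2\mu}.$$
Its mean is $f/\sqrt k$. For the uniform measure $\nu$, Jensen's inequality gives
$$\operatorname{KL}(\pi\|\nu)\le\log\Big(2\mu\sum_a\pi(a)^2\Big)\le\log(4\mu/k+2)\le2\log(e\mu/s).$$

A *test* is one of the $4\mu$ functions $\varphi(a)=\pm\operatorname{Re}\hat a(\omega)$ or $\varphi(a)=\pm\operatorname{Im}\hat a(\omega)$. Each test is bounded by $1$. Run through stages $j=J,\dots,0$ with $\theta_j=\alpha2^j/\sqrt{2k}$, keeping $\nu$ from one stage to the next. In stage $j$, as long as some test has $\mathbb E_\pi\varphi-\mathbb E_\nu\varphi>\theta_j$, replace $\nu$ by $e^{\theta_j\varphi}\nu/\mathbb E_\nu e^{\theta_j\varphi}$. By Hoeffding's lemma, this lowers $\operatorname{KL}(\pi\|\nu)$ by
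$$\theta_j\mathbb E_\pi\varphi-\log\mathbb E_\nu e^{\theta_j\varphi}\ge\theta_j^2/2.$$
So the numbers $N_j$ of updates satisfy $\sum_j4^jN_j\le C\alpha^{-2}s\log(e\mu/s)$. Let $f^j$ be $\sqrt k$ times the mean of $\nu$ after stage $j$. Then $\|\hat f-\hat f^j\|_\infty\le\alpha2^j$.

Do the same for $f'$. Record the updates of both runs in stages $J,\dots,j$ as a word $W_j$, in which each letter names the run, the stage and the test. The alphabet has $a_0=8\mu(J+1)$ letters. The word $W_j$ determines $f^i$ and $f'^i$ for all $i\ge j$. Summing a geometric series, the lengths $\ell_j$ of these words satisfy
$$\sum_j4^j\ell_j\le C\alpha^{-2}s\log(e\mu/s). \tag{4}$$

*Step 2: level sets.* For $j=J,\dots,1$, let $B_j$ consist of the frequencies outside $\bigcup_{i>j}B_i$ at which $\max(|\hat f^j|,|\hat f'^j|)\ge2^j$. Let $B_0$ contain the remaining frequencies. For $j\ge1$ we have $\max(|\hat f|,|\hat f'|)\ge2^{j-1}$ on $B_j$, so Parseval's identity gives
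$$\sum_j4^j|B_j|\le9\mu. \tag{5}$$
Also $|F|,|F'|\le3\cdot2^j$ on $B_j$. For $j=J$ this is due to clipping, and for $j<J$ it holds because the frequency was not selected at level $j+1$. Clipping is $1$-Lipschitz, so $P_j=[\hat f^j]_R\overline{[\hat f'^j]_R}$ satisfies
$$|P_j|\le16\cdot4^j,\qquad|F\overline{F'}-P_j|\le7\alpha4^j\qquad\text{on }B_j. \tag{6}$$
Both $B_j$ and $P_j$ are determined by $(j,W_j)$.

*Step 3: union bound.* Put $\xi_0=\xi-\mathbb E\xi$. The frequencies split into two sets, on each of which the variables $\xi_0(\omega)$ are independent. Fix $(j,W_j)$. By Bernstein's inequality, with probability at least $1-Ce^{-\lambda}$, both
$$4^{-j}\Big|\sum_{B_j}P_j\xi_0\Big|\qquad\text{and}\qquad\sum_{B_j}\big(|\xi_0|-\mathbb E|\xi_0|\big)$$
are at most $C(\sqrt{|B_j|\lambda}+\lambda)$. Choose
$$\lambda=\lambda_j=\ell_j\log(2a_0)+(J-j)+\log(C'/\epsilon).$$
There are $a_0^\ell$ words of length $\ell$, so for a suitable $C'$ the failure probabilities sum to at most $\epsilon$.

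Since $R^2\le\mu$, we have $\log(2a_0)\le C\log(e\mu)$. By (4),
$$Z:=\sum_j4^j\lambda_j\le C\big(\alpha^{-2}\Lambda+R^2\log(e/\epsilon)\big).$$
Now (5), (6) and the Cauchy–Schwarz inequality give, for all $f,f'$,
$$\big|\operatorname{av}[F\overline{F'}\xi_0]\big|\le C\big(\alpha+\sqrt{Z/\mu}+Z/\mu\big).$$
Taking $\alpha=c\delta$ completes the proof. ∎

**Restricted isometry.** Apply Lemma II.3 to a constant multiple of $\xi=g_x\overline{g_{x'}}$ for all $x,x'\in\mathcal V_{1/2}$, and extend by bilinearity. If
$$\mu\gtrsim\delta^{-4}\Lambda+\delta^{-2}R^2(d_1+\log\epsilon^{-1}),$$
then with probability at least $1-\epsilon$,
$$\big|\operatorname{av}[F\overline{F'}(g_x\overline{g_{x'}}-\langle x,x'\rangle)]\big|\le\delta\|x\|\|x'\|\qquad(F,F'\in\mathcal F_R,\ x,x'\in\mathcal L). \tag{7}$$
In particular,
$$\|Fg_x\|\le(\|F\|+\sqrt\delta)\|x\|\le4\|x\|. \tag{8}$$

The difference of two flat filters need not be flat. The next lemma shows that one flat factor is enough.

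**Lemma II.4.** *Assume (7) with $R=K\sqrt\kappa$ and $K\ge3$. Let $h\in\mathcal H_{s,\kappa}$ with $\|h\|\le2$, and let $v,x\in\mathcal L$ be unit vectors. Let $r$ be $2s$-sparse with $\|\hat rg_v\|\le2\|r\|$. Suppose $|E|\le|\hat r|$ everywhere, and $E=\hat r$ wherever $|\hat r|\le R\|r\|$. Then*
$$\big|\operatorname{av}[E\overline{\hat h}\,(g_v\overline{g_x}-\langle v,x\rangle)]\big|\le(\delta+20/K)\|r\|.$$

*Proof.* Take $\|r\|=1$ and $F=[\hat r]_R$. Since $\hat h\in\mathcal F_R$, the expression with $F$ in place of $E$ is at most $\delta$ by (7). The functions $E$ and $F$ differ only where $|F|=R$, and there $|\hat h|\le2|F|/K$. Hence $|(E-F)\hat h|\le4|\hat r||F|/K$. Finally, by (8),
$$\operatorname{av}\big[|\hat r||F|(|g_v||g_x|+1)\big]\le\|\hat rg_v\|\|Fg_x\|+1\le5.\qquad∎$$

*Proof of Theorem II.1.* Let $\delta=\delta_0/3$, $K=20/\delta$ and $v=Ab_0/\|Ab_0\|$. With probability at least $1-\epsilon$, (7) holds with $R=K\sqrt\kappa$. Apply Lemma II.3 again, with clipping level $3\sqrt{2s}$, to $|g_v|^2$. With probability at least $1-e^{-c\delta_0^2\mu/s}$,
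$$\big|\|\hat rg_v\|^2-\|r\|^2\big|\le\delta\|r\|^2\qquad\text{for all }2s\text{-sparse }r. \tag{9}$$
If $\kappa=s$, then (7) already contains (9) for every $b_0$.

Rescale $h$ and $b$ so that $\|h\|=1$, and write $(\operatorname{id}\otimes A)w=r\otimes v+h\otimes x$. Here $r$ is $2s$-sparse, and $x=Ab-\langle Ab,v\rangle v\in\mathcal L$ is orthogonal to $v$. Then
$$\|\mathcal C(w)\|^2=\|\hat rg_v\|^2+\|\hat hg_x\|^2+2\operatorname{Re}\operatorname{av}[\hat r\overline{\hat h}g_v\overline{g_x}].$$
By (9), (7) and Lemma II.4, this differs from $\|r\|^2+\|x\|^2=\|(\operatorname{id}\otimes A)w\|^2$ by at most
$$\delta(\|r\|^2+\|x\|^2)+4\delta\|r\|\|x\|\le\delta_0(\|r\|^2+\|x\|^2).$$
Each block of $w$ is $2\sigma$-sparse, so $\big|\|(\operatorname{id}\otimes A)w\|^2-\|w\|^2\big|\le\delta_{2\sigma}(A)\|w\|^2$. The claim follows. ∎

**Admissible signals.** We prove Theorem II.2(ii), using the clipping level $3\sqrt{2s}$. For a fixed unit vector $v$, the first part of (2) follows as in (9). For the second, note that $\mathbb P(|g_v(\omega)|<3\tau)\le3\tau$. Lemma II.3, applied to the indicator of this event, gives
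$$\big\|\hat f1_{\{|g_v|<3\tau\}}\big\|^2\le3\tau+\tfrac1{100}=\tfrac1{25} \tag{10}$$
for all $2s$-sparse unit vectors $f$. The failure probability is at most $e^{-c\mu/s}$.

If $\mu\gtrsim sd_1$, we can also impose (7), and (10) for all points of $\mathcal V_{\tau/40}$. Then (8) gives the first part of (2) for every $v$. Let $v'$ be the nearest net point in a subspace of $\mathcal L$ containing $v$. Pointwise,
$$1_{\{|g_v|<2\tau\}}\le1_{\{|g_{v'}|<3\tau\}}+|g_{v-v'}|/\tau.$$
By (10) and (8), the second part of (2) holds with constant $\frac15+\frac2{40}=\frac14$. ∎

**Normalization and decoding.** It remains to prove Theorem II.2(i). We work on the event (7), with $R=K\sqrt\kappa$, $K\ge3$ and $\delta\le1/8$. Until the parameters are fixed at the end, constants denoted $C$ do not depend on $\delta,K,k_0,\eta$.

Scale $b$ so that $v=Ab$ is a unit vector. Then $\|b\|\le\sqrt2$. By (7), $\big|\|y\|-\|h\|\big|\le\delta\|h\|+\|z\|$. For a small enough noise constant $c$, the rescaling in line 1 therefore leads to
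$$\|y\|=1,\qquad\tfrac45\le\|h\|\le\tfrac43,\qquad\zeta:=\|z\|\le2c,\qquad\big|\|h\|-1\big|\le2\delta+\zeta. \tag{11}$$
Put $\beta=(\sqrt3/2)^{k_0}$. The next lemma is the standard analysis of iterative hard thresholding [15, Sec. 6.3].

**Lemma II.5.** *Let $a$ be $\sigma$-sparse and $\gamma\ge1/2$. Suppose $|\langle p-\gamma v,x\rangle|\le\Delta$ for all unit $x\in\mathcal L$. Then*
$$\|A\operatorname{Dec}(p,a)-v\|\le C(\beta\|a-\gamma b\|+\Delta).$$

*Proof.* One step thresholds the vector $\gamma b+o$, where
$$o=(\operatorname{id}-A^TA)(a-\gamma b)+A^T(p-\gamma v).$$
Let $I$ be the retained index set and let $I'\supseteq\operatorname{supp}b$, both of size $\sigma$. By the choice of $I$,
$$\|\gamma b_{I'\setminus I}\|\le\|o_{I'\setminus I}\|+\|o_{I\setminus I'}\|\le\sqrt2\,\|o_{I\cup I'}\|.$$
So the distance of the new iterate from $\gamma b$ is at most
$$\sqrt3\,\|o_{I\cup I'}\|\le\sqrt3\big(\tfrac12\|a-\gamma b\|+\sqrt{3/2}\,\Delta\big).$$
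Iterate $k_0$ times. For the last iterate $a$, the normalized output satisfies $\|A\operatorname{Dec}-v\|\le2\|Aa-\gamma v\|/\gamma$. ∎

**Initialization.** Without noise, $|\hat y|^2=|\hat h|^2|g_v|^2$. These are phase retrieval data for $v$ with unknown weights. Lemma II.3 allows us to use them without estimating the weights.

**Lemma II.6.** *For each $\eta\in(0,1)$, one can choose $L$, the noise constant $c$ and the constant in (3), depending only on $\eta$, so that the following holds on the event (7), outside an event of probability $\epsilon/2$. For all $h\in\mathcal H_{s,\kappa}$, all $\sigma$-sparse $b$ and all $z$ normalized as in (11), the eigenvector in line 4 satisfies $\min_\pm\|p\mp v\|\le21\sqrt\eta$.*

*Proof. Step 1: discretizing $\mathcal X$.* We claim that $\mathcal X\subseteq\operatorname{conv}\mathcal Y$ for a set $\mathcal Y$ of matrices of Frobenius norm at most $4$, with $\log|\mathcal Y|\le Cd_2$.

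If $d_2=m$, take the matrices $4xx'^T$ with $x,x'$ in a $\frac12$-net of the unit sphere. Their convex hull contains every positive semidefinite matrix of trace one.

Otherwise we use Maurey's empirical method. Each $X\in\mathcal X$ is the mean of a random matrix with values in $\{0\}\cup\{\pm2\sigma A_iA_j^T\}$, where $A_i$ are the columns of $A$. These values have norm at most $3\sigma$. The average $Y$ of $9\sigma^2$ independent copies satisfies $\mathbb EY=X$ and $\mathbb E\|Y\|_F^2\le2$. Hence $X$ is a convex combination of $0$ and the matrices $\sqrt2\,Y/\|Y\|_F$. There are at most $\binom{2n^2+9\sigma^2}{9\sigma^2}\le e^{Cd_2}$ possible averages, which proves the claim.

Note also that $vv^T\in\mathcal X$, because $\|b\|_1^2\le2\sigma$.

*Step 2: ideal weights.* For a unit vector $v'$ put $\phi=\min(|g_{v'}|^2,L')$. The Hanson–Wright inequality gives $\|\Gamma_Y(\omega)\|_{\psi_1}\le C$ for $Y\in\mathcal Y$. So we can choose $L\ge1$ with $\mathbb E[|g_{v'}|^2\Theta_Y]\le\eta/4$ at every frequency. Next choose $L'$ so large that
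$$\mathbb E[|g_{v'}|^2-\phi]\le\frac\eta{8L},\qquad\lambda(\omega):=\mathbb E[\phi\,(|g_{v'}|^2-1)]\ge\frac12.$$
This is possible because $\lambda(\omega)$ tends to $1$ or $2$ as $L'\to\infty$. The component of $u_\omega$ orthogonal to $v'$ is independent of $g_{v'}(\omega)$. Therefore
$$\mathbb E[\Gamma_Y\mid g_{v'}]=(|g_{v'}|^2-1)\,v'^TYv',\qquad\mathbb E[\phi\Gamma_Y]=\lambda(\omega)\,v'^TYv'.$$

Let $\rho=\eta/(80L)$. Apply Lemma II.3, with clipping level $3\sqrt\kappa$, to suitable multiples of $\phi\Gamma_Y$, $\phi\Theta_Y$ and $|g_{v'}|^2-\phi$, for all $v'\in\mathcal V_\rho$ and $Y\in\mathcal Y$. Condition (3) covers this union bound. With $T=|\hat h|^2\phi$ and $\bar\lambda=\operatorname{av}[|\hat h|^2\lambda]\ge1/4$, we obtain for all $h$ under consideration
$$\big|\operatorname{av}[T\Gamma_Y]-\bar\lambda\,v'^TYv'\big|\le\eta,\qquad\operatorname{av}[T\Theta_Y]\le\eta,\qquad\operatorname{av}\big[|\hat hg_{v'}|^2-T\big]\le\frac\eta{2L}. \tag{12}$$
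The first two left-hand sides are convex in $Y$, so these bounds extend to all $Y\in\mathcal X$.

Take $v'\in\mathcal V_\rho$ within distance $\rho$ of $v$ and in the same subspace. By (8), $\|\hat y-\hat hg_{v'}\|\le\zeta+4\rho$ and $\|\hat y\|+\|\hat hg_{v'}\|\le5$. If $\zeta\le\eta/(20L)$, it follows that
$$\operatorname{av}\big[\,\big||\hat y|^2-T\big|\,\big]\le5(\zeta+4\rho)+\frac\eta{2L}\le\frac\eta L. \tag{13}$$

*Step 3: filtering.* Split $|\hat y|^2=T_1+T_2$ with $T_1=\min(T,|\hat y|^2)$. By (13), $\operatorname{av}[T_2]\le\eta/L$. At all times $q=\psi\cdot(T_1+T_2)$ with $0\le\psi\le1$. Whenever line 3 performs an update, (12) gives
$$\operatorname{av}[\psi T_1\Theta_X]\le\eta<\operatorname{av}[\psi T_2\Theta_X].$$
So each update removes more mass from $T_2$ than from $T_1$. The total mass removed is thus at most $2\eta/L$, and $\operatorname{av}[|q-T|]\le3\eta/L$ throughout. Each update creates a new zero of $q$, so there are at most $\mu$ updates.

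For $Y\in\mathcal X$ we have $\Gamma_Y\ge-1\ge-L$ and
$$\operatorname{av}[(q-T)\Gamma_Y]=\operatorname{av}[(q-T)\min(\Gamma_Y,L)]+\operatorname{av}[q\Theta_Y]-\operatorname{av}[T\Theta_Y].$$
At termination, this is at least $-4\eta$ for $Y=vv^T$ and at most $5\eta$ for $Y=X$. Since $X$ is optimal up to $\eta$, (12) yields
$$\bar\lambda\,v'^TXv'\ge\bar\lambda\langle v,v'\rangle^2-12\eta.$$
As $\|v-v'\|\le\eta$, we get $v^TXv\ge1-51\eta$, and so $\|X-vv^T\|_F^2\le102\eta$. Among rank-one orthogonal projections, $pp^T$ is closest to $X$. Hence
$$\min_\pm\|p\mp v\|\le\|pp^T-vv^T\|_F\le2\sqrt{102\eta}\le21\sqrt\eta.\qquad∎$$

**Local convergence.** Put
$$x_t=Ab^{(t)}-v\in\mathcal L,\qquad r_t=h^{(t)}-h,\qquad\Phi_t=\|x_t\|+\beta\|r_t\|.$$

**Lemma II.7.** *There are universal constants $c_1\le1\le C_1$ with the following property. If $b$ is admissible, $\|r_{t-1}\|\le3/2$ and $\Phi_{t-1}+\zeta\le c_1$, then*
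$$\|r_t\|\le C_1(\Phi_{t-1}+\zeta)\le\tfrac18,\qquad\Phi_t\le C_1\big(\sqrt\delta+K^{-1}+\beta+\Phi_{t-1}\big)\Phi_{t-1}+C_1\zeta.$$

*Proof.* Write $x=x_{t-1}$, so that $G=g_v+g_x$.

*The filter update.* Consider one pass of line 5(a), starting from $f=h+r$ with $\|r\|\le3/2$. Both $[\hat f]_R$ and $\hat h$ lie in $\mathcal F_R$. Thus $E=[\hat f]_R-\hat h$ satisfies $|E|\le|\hat r|$, and $\|Eg_x\|\le8\|x\|$ by (8).

Where $|G|\ge\tau$, we have $F-\hat h=(\hat z-\hat hg_x)/G$. Elsewhere $F-\hat h=E$, and
$$1_{\{|G|<\tau\}}\le1_{\{|g_v|<2\tau\}}+|g_x|/\tau.$$
By (2) and (8),
$$\|F-\hat h\|\le\tfrac14\|r\|+\tau^{-1}(\zeta+12\|x\|).$$
The vector $F^\vee$ is real by conjugate symmetry, and thresholding at most doubles its distance from $h$. The new error is therefore at most $\frac12\|r\|+C(\|x\|+\zeta)$, which stays below $3/2$ for small $c_1$. After $k_0$ passes,
$$\|r_t\|\le2^{-k_0}\|r_{t-1}\|+C(\|x\|+\zeta)\le C(\Phi_{t-1}+\zeta).$$
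For small $c_1$ this is at most $1/8$.

*The signal update.* Now let $r=r_t$ and $E=H-\hat h$. Where $|\hat r|\le R\|r\|\le R/8$, we have $|\hat h+\hat r|\le R$, so $E=\hat r$ there. Hence Lemma II.4 applies. Moreover $|E|\le2|[\hat r]_R|$, so (8) gives $\|Eg_{x'}\|\le2(\|r\|+\sqrt\delta)$ for unit $x'\in\mathcal L$.

Since $\hat y-HG=\hat z-Eg_v-Hg_x$,
$$\begin{aligned}\langle p,x'\rangle={}&\langle v+x,x'\rangle-\operatorname{av}[|H|^2g_x\overline{g_{x'}}]-\operatorname{av}[E\overline{\hat h}g_v\overline{g_{x'}}]\\&-\operatorname{av}[|E|^2g_v\overline{g_{x'}}]+\operatorname{av}[\hat z\,\overline{Hg_{x'}}].\end{aligned}$$
Set $\gamma=1-\operatorname{av}[E\overline{\hat h}]$. This number is real, and $|\gamma-1|\le\frac43\|r\|\le\frac16$. Use (7) for the first average and Lemma II.4 for the second. For the last two, use the Cauchy–Schwarz inequality with (2) and (8). This gives
$$\begin{aligned}|\langle p-\gamma v,x'\rangle|\le{}&\big(\delta+\big|\|H\|^2-1\big|\big)\|x\|+(\delta+20/K)\|r\|\\&+4\|r\|(\|r\|+\sqrt\delta)+4\zeta.\end{aligned}$$
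By (11), $\big|\|H\|^2-1\big|\le C(\|r\|+\delta+\zeta)$. Also $\|b^{(t-1)}-\gamma b\|\le C(\|x\|+\|r\|)$. Lemma II.5 yields
$$\|x_t\|\le C\big(\sqrt\delta+K^{-1}+\beta+\|r\|\big)(\|x\|+\|r\|)+C\zeta.$$
Add $\beta\|r\|$ and insert $\|r\|\le C(\Phi_{t-1}+\zeta)$ to obtain the claim. ∎

*Proof of Theorem II.2(i).* Let $\rho_0=\min\{c_1/2,\,1/(8C_1)\}$. Replace $(h,b)$ by $(-h,-b)$ if necessary. Lemmas II.6 and II.5 then give $\Phi_0\le C(\sqrt\eta+\beta)$, and $\|r_0\|=\|h\|\le4/3$.

Fix $\delta,K,k_0,\eta$ so that $\sqrt\delta$, $K^{-1}$, $\beta$ and this bound on $\Phi_0$ are all at most $\rho_0$. Next choose $L$ and $c$ as in Lemma II.6, decreasing $c$ so that $\zeta\le\rho_0/(2C_1)$. Finally, take the constant in (3) so large that (7) and Lemma II.6 each fail with probability at most $\epsilon/2$.

By Lemma II.7 and induction,
$$\Phi_t\le\tfrac12\Phi_{t-1}+C_1\zeta\le\rho_0\qquad(t\ge1).$$
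Hence $\|x_t\|+\|r_t\|\le C(2^{-t}+\zeta)$. Since $\|b^{(t)}\|\le\sqrt2$ and $\|b^{(t)}-b\|\le\sqrt2\|x_t\|$, a bound of the same form holds for $\|h^{(t)}\otimes b^{(t)}-h\otimes b\|$. Undoing the rescaling proves the theorem. ∎

## III. Multiuser case

**A multi-user model.** In the demixing problem of [1], at most $S$ of $N$ users transmit, and $M$ antennas record
$$y_j=\sum_{i\in[N]}D_{j,i}\;h_i*(Q_ib_i),\qquad j\in[M],$$
for a known mixing matrix $D$.

**Theoretical guarantee.** The additive rate carries over to this setting.

**Corollary III.1.** *Let $\delta_{2S}(D)<\sqrt2-1$, and let each $Q_i$ satisfy the hypotheses of Theorem II.2. The $Q_i$ need not be independent. Fix $\sigma$-sparse signals $b_i$, at most $S$ of them non-zero. With probability at least $1-S(\epsilon+e^{-c\mu/s})$, the following holds for all filters $h_i\in\mathcal H_{s,\kappa}$. Every $h_i\otimes b_i$ can be computed to relative error $C2^{-t}$ in time polynomial in $t$ and the dimensions.*

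*Proof.* At each time index, the antenna outputs are the image under $D$ of an $S$-sparse vector. Under $\delta_{2S}(D)<\sqrt2-1$, $\ell_1$-minimization recovers every such vector exactly [16]. This yields all the convolutions $h_i*(Q_ib_i)$. Apply Theorem II.2 to each active user and take a union bound. On this event the convolutions of active users are non-zero, so the inactive users are identified as well. ∎

Thus $M\gtrsim S\log(eN/S)$ mixtures suffice, each of the length given by (3).

## IV. Lower bounds

We now show that both terms of (1) are needed, and that part (i) of Theorem II.2 cannot hold for all signals at once.

Fix $c_0,C_0>0$. A decoder is any map from $(Q,y)$ to tensors. Call it *stable at $b$* if its error is at most $C_0\|z\|$ for all $h\in\mathcal H_{s,\kappa}$ and all $\|z\|\le c_0\|h\|\|b\|$. Theorem II.2 provides such a decoder at every admissible $b$, namely a limit point of the outputs $w^{(t)}$.

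**Proposition IV.1.** *Let $\delta_{3\sigma}(A)\le1/2$. Suppose some decoder is stable at each fixed $\sigma$-sparse $b\neq0$ with probability at least $3/4$. Then, with $c'>0$ depending only on $c_0$ and $C_0$:*

*(i) If $\kappa$ is an integer dividing $\mu$, then $\mu\ge c'\kappa\sigma\log(en/\sigma)$.*

*(ii) If $s$ divides $\mu$ and $\kappa\ge3$, then $\mu\ge c's\log s$.*

*Moreover, if $s$ divides $\mu$, $\kappa\ge3$ and $\mu<s\sigma$, then for every matrix $Q$ there is a $\sigma$-sparse $b\ne0$ at which no decoder is stable.*

*Proof.* For $k$ dividing $\mu$, let $\chi_k=\sum_{j=0}^{k-1}\mathbf e_{j\mu/k}$. Its Fourier transform equals $k$ on the multiples of $k$ and vanishes elsewhere. So $\chi_k$ is $k$-sparse and $k$-flat, and convolution with $\chi_k$ has rank $\mu/k$.

(i) Take $h=\chi_\kappa/\sqrt\kappa$. There is a $\frac12$-separated set $\mathcal B$ of $\sigma$-sparse unit vectors with $\log|\mathcal B|\ge c\sigma\log(en/\sigma)$. This follows from [15, Lemma 10.12] for large $n/\sigma$, and from a packing of the sphere in $\mathbb R^\sigma$ otherwise.

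For $b\in\mathcal B$ we have $\mathbb E\|h*(Qb)\|^2\le3/2$, so $\|h*(Qb)\|\le3$ with probability at least $5/6$. Hence, for some $Q$, at least half of the $b\in\mathcal B$ satisfy this bound and are points of stability.

For two such signals $b\ne b'$, regard $h*Q(b'-b)$ as noise added to $h*(Qb)$. The decoder returns $h\otimes b'$ on this input, so the noise has norm at least $\alpha=\min\{c_0,1/(2C_0)\}$. Comparing volumes in dimension $\mu/\kappa$ gives $|\mathcal B|/2\le(1+6/\alpha)^{\mu/\kappa}$, which proves (i).

(ii) Fix $b$ and let $v=Ab/\|Ab\|$. For integers $0<a<s/2$, put
$$f_a=\frac1s\sum_{j=0}^{s-1}\cos(2\pi aj/s)\,\mathbf e_{j\mu/s}.$$
Then $\hat f_a(\omega)=1/2$ for $\omega\equiv\pm a\pmod s$, and $\hat f_a(\omega)=0$ otherwise. So $\mathbf e_0$ and $\mathbf e_0+f_a$ both lie in $\mathcal H_{s,3}$.

Let $\alpha=\frac12\min\{1,c_0,1/C_0\}$. Suppose $|g_v(\omega)|\le\alpha$ for all $\omega\equiv a\pmod s$. Then the observations for these two filters differ by at most $\sqrt{3/2}\,\alpha\|f_a\|\|b\|$, while the tensors differ by $\|f_a\|\|b\|$. This rules out stability at $b$.

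These events are independent for different $a$, and each has probability at least $(\alpha^2/2)^{\mu/s}$. Therefore
$$\tfrac34\le\exp\big(-(s/2-1)(\alpha^2/2)^{\mu/s}\big).$$
Together with $\mu\ge s$, this proves (ii).

For the last claim, the map $b\mapsto\chi_s*(Qb)$ has rank less than $\sigma$, so it annihilates some $\sigma$-sparse $b\ne0$. The filters $\mathbf e_0$ and $\mathbf e_0+\chi_s/(2s)$ lie in $\mathcal H_{s,3}$ and give the same observation for this $b$. ∎

## Conclusion

In the model of [1], the sample complexity of stable bi-sparse blind deconvolution is governed by $s+\kappa\sigma$ rather than $s\sigma$. With a compressing codebook, this rate is attained in polynomial time, with linear convergence and under adversarial noise. When $s$ and $\kappa\ge3$ divide $\mu$, our upper and lower bounds differ only by a factor $\log\log s$ in the term that does not involve the signal. We leave open whether this factor can be removed, and whether the term $\kappa\sigma^2$ can be lowered by an efficient method when $A=\operatorname{id}$.
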